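\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{remark}[theo]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\FI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tv}{d_{TV}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\centerline{\Large How many extreme concomitants of a $W_p$ scale mixture}
\smallskip
\centerline{\Large are asymptotically independent?}
\vskip 1cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} When the Kotz approximation holds for a bivariate $W_p$ scale mixture with $p>1$, the concomitants of the $k$ largest order statistics are asymptotically independent for fixed $k$. We determine how fast $k$ may grow with the sample size $n$. We assume a non-zero regression coefficient, an unbounded radius satisfying a von Mises type condition, and a smooth density of $W_p$ with index $\alpha-1$ at $1$. For $k=o(n)$ we find the limit of the total variation distance between the joint law of the concomitants and the product of its marginals. There are three regimes, governed by the behaviour of the Kotz density at the origin. In two of them the limit is an explicit Gaussian expression, and in the third it is the distance between a Cox process and a Poisson process. We also give a criterion, in terms of the squared Fisher information, for general bivariate samples with smooth conditional laws. For a Gaussian sample with correlation $0<|\rho|<1$, the top $k$ concomitants are asymptotically independent if and only if $k=o(n)$.

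\section{Introduction}
Let $(X,Y)$ be a bivariate $W_p$ scale mixture, that is
\begin{equation}\label{model}
X=RI_1W_p,\qquad Y=\rho X+\bar\rho\,RI_2(1-W_p^p)^{1/p},\qquad \bar\rho:=(1-|\rho|^p)^{1/p},
\end{equation}
where $|\rho|<1$ and the radius $R>0$, the variable $W_p\in(0,1)$ and the signs $I_1,I_2$ are independent. Order a sample of size $n$ by its first components, and let $Y_i^*:=Y_{[n-i+1:n]}$ be the concomitant of the $i$th largest one. Hashorva (2008, Theorem 5.1) considers $p>1$, a radius in the Gumbel max-domain of attraction, and a density of $W_p$ which is regularly varying at $1$ with index $\alpha-1$ and polynomially bounded elsewhere. He shows that for fixed $k$ the normalised variables $Y_1^*,\ldots,Y_k^*$ converge to independent Kotz variables, whose modulus has density proportional to $y^{\alpha p-1}\exp(-y^p/p)$.

This cannot be expected for all $k$, since the concomitants share the fluctuations of the order statistics. We ask where independence ends. The quantity of interest is
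$$
\Delta_{n,k}:=\tv\bigl(\mathcal L(Y_1^*,\ldots,Y_k^*),\ \mathcal L(Y_1^*)\otimes\cdots\otimes\mathcal L(Y_k^*)\bigr),
$$
where $\tv(P,Q):=\sup_A|P(A)-Q(A)|$. It involves no norming constants. If it tends to $0$, then the limit law of any statistic of the top $k$ concomitants can be calculated as if they were independent. Growing $k$ is the relevant case for inference in conditional extreme value models, see Foug\`eres and Soulier (2012).

For fixed $k$ and Gaussian samples, asymptotic independence goes back to David and Galambos (1974). For growing $k$, limit theorems are available for sums of concomitants (Bhattacharya (1974), Davydov and Egorov (2000)) and for their maxima (Nagaraja and David (1994)). Closer to our question, Bugni et al.\ (2026) give Hellinger and total variation rates for approximating the concomitants of the $k$ nearest neighbours of a point by an i.i.d.\ sample. In such an approximation the order statistics are replaced by a constant. We shall see that independence can persist far beyond the range covered by replacements of this kind. Han and Niles-Weed (2024) found a related effect for permutation mixtures, whose $\chi^2$ divergence from the product of the marginals is quadratic in the information carried by one observation when that information is small. We know of no earlier result which locates the threshold for $\Delta_{n,k}$.

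Our contributions are the following.\\
a) For a general bivariate sample with smooth conditional laws, let $\FI(t)$ be the Fisher information in $Y$ about $X$, with $X$ on the exponential scale. If $\FI$ tends to $0$ and varies slowly under shifts, then $\Delta_{n,k}\to0$ exactly when $k=o(n)$ and $\int_{\ln(n/k)}^{\ln n}\FI(t)^2dt\to0$. We also find the limit of $\Delta_{n,k}$ in the critical range.\\
b) For the model \eqref{model} with $p>1$, $\rho\neq0$ and the smoothness Assumptions A1 and A2 below, we find the threshold and the critical limit for every $\alpha>0$. This includes the Kotz densities with infinite Fisher information, to which a) does not apply.\\
c) For a radius with density of Kotz Type III the thresholds are explicit. Depending on $\alpha$ and $p$ they range from a power of $\ln n$ to $n$, with transitions at $\alpha p=2$, $p=4/3$ and $p=4$.

Organisation of the paper: Section 2 contains notation and assumptions. Section 3 treats smooth conditional laws, and Section 4 treats $W_p$ scale mixtures. All proofs are in Section 5.

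\section{Preliminaries}
Let $(X,Y)$ be a random vector such that $X$ has a continuous distribution function $H$, and set $\overline H:=1-H$. Write $P_t$ for the law of $Y$ given $-\ln\overline H(X)=t$. For large $t$ these laws will have densities, and $q_t$ denotes the \emph{square root} of the density of $P_t$. The $L^2$ norm is $\|\cdot\|$, so that $\|q_t-q_{t'}\|$ is the Hellinger distance. Small values of $t$ occur only on events on which this distance is bounded trivially. Unless stated otherwise, limits are for $n\to\infty$ with $k=k_n\le n$. The letters $c,C$ denote positive constants which may change from line to line. Note that $\Delta_{n,k}$ is non-decreasing in $k$.

Put $T_i:=-\ln\overline H(X_{n-i+1:n})$. Given these variables, the $Y_i^*$ are independent with laws $P_{T_i}$ (Bhattacharya (1974)). By R\'enyi's representation $T_i=\sum_{l=i}^nE_l/l$ with independent unit exponential $E_l$. Hence $(T_i)$ is a Markov chain, and $m_i:=\E T_i$, $D_i:=T_i-m_i$ satisfy
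\begin{equation}\label{renyi}
0\le m_i-\ln\frac ni\le\frac1i,\qquad \E|D_i|^r\le C_ri^{-r/2},\qquad
\Cov(T_i,T_j)=\sum_{l=j}^n\frac1{l^2}=\frac{1+O(1/j+j/n)}{j}
\end{equation}
for $r>0$ and $i\le j$. In particular
\begin{equation}\label{far}
\sum_i\PP\{|D_i|>h_0\}\le Ch_0^{-4},\qquad h_0>0 .
\end{equation}
Suppose that each $P_{T_i}$ is replaced by another law depending on $i$ and $T_i$, at Hellinger distance $d_i$ from it. Let $\widetilde\Delta_{n,k}$ be the distance from independence in the new model. Then
\begin{equation}\label{replace}
|\Delta_{n,k}-\widetilde\Delta_{n,k}|\le2\Bigl(\sum_{i\le k}\E d_i^2\Bigr)^{1/2}.
\end{equation}
Indeed, the joint law and the product of its marginals are both mixtures of $\bigotimes_iP_{t_i}$ in which $t_i$ has the law of $T_i$. Further, $\tv$ is convex and at most the Hellinger distance, whose square is subadditive over products.

In the model \eqref{model} we take $\PP\{I_1=1\}>0$ and put $\pi_\pm:=\PP\{I_2=\pm1\}$. We have attached $W_p$ to the conditioning component, as in the conditional limit theorems of Hashorva (2008). Our assumptions are the following.

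\smallskip
{\it A1.} On some half-line $(r_0,\infty)$ the radius has a positive density $f$ of class $C^2$. With $w:=-f'/f$ and $v(r):=rw(r)$ we have $v(r)\to\infty$ and $rv'(r)=O(v(r))$ as $r\to\infty$.

{\it A2.} For some $\alpha>0$ the density $g$ of $W_p$ has the form $g(e^{-u})=c(1-e^{-pu})^{\alpha-1}e^{-G(u)}$, $u>0$, where $G\in C^2[0,\infty)$, $G(0)=0$, and $G'$, $G''$ are bounded.

\smallskip
A1 gives the von Mises condition $(1/w)'\to0$, so $R$ is in the Gumbel max-domain of attraction with scaling function $w$. A2 holds whenever a positive power of $W_p$ is Beta distributed, and thus for elliptical, Dirichlet and beta-independent vectors. For large $t$ define
\begin{equation}\label{eps}
x_t:=H^{-1}(1-e^{-t}),\qquad v_t:=v(x_t),\qquad \ve_t:=\frac{|\rho|}{\bar\rho}\,v_t^{1/p-1}.
\end{equation}
Thus $\ve_t$ is the ratio of the fluctuations of $\rho X$ near $x_t$ to the conditional scale of $Y$. Finally set
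$$
s:=\alpha p,\qquad c_0:=\frac{p^{1-\alpha}}{\Gamma(\alpha)},\qquad \mu(y):=c_0\pi_\pm|y|^{s-1}\quad\text{for }\pm y>0 .
$$
The limiting Kotz density is $\mu(y)\exp(-|y|^p/p)$. The standard Gaussian distribution function is denoted by $\Phi$.

\section{Smooth Conditional Distributions}
Our first result does not require a radial decomposition.

\begin{theo}\label{T1}
Suppose that on some half-line the map $t\mapsto q_t\in L^2$ is differentiable, and that for some $\eta\in(0,1]$
$$
\|\dot q_t-\dot q_{t'}\|\le C|t-t'|^\eta,\qquad |t-t'|\le1 .
$$
Suppose that $\FI(t):=4\|\dot q_t\|^2$ is positive, and that as $t\to\infty$ we have $\FI(t)\to0$ and $\FI(t+h)/\FI(t)\to1$ locally uniformly in $h$.\\
a) If $k=o(n)$, then
\begin{equation}\label{gauss}
\Delta_{n,k}=2\Phi(\sigma_{n,k}/2)-1+o(1),
\end{equation}
where $\sigma_{n,k}^2=\int_{\ln(n/k)}^{\ln n}\FI(t)^2\,dt$.\\
b) If $k\ge cn$ along a subsequence, then $\Delta_{n,k}$ is eventually bounded away from $0$ along it.
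\end{theo}

\begin{remark}
The square of $\FI$ is the point of the theorem. Replacing each $T_i$ by its mean in \eqref{replace} leads to a sum of order $\sum_{i\le k}\FI(m_i)/i$, and hence to the sufficient condition $\int_{\ln(n/k)}^{\ln n}\FI(t)\,dt\to0$. For a correlated Gaussian sample $\FI(t)$ is of order $1/t$. That condition then means $k=n^{o(1)}$, whereas Theorem \ref{T1} allows every $k=o(n)$.
\end{remark}

\section{Concomitants of $W_p$ Scale Mixtures}
The Kotz density has finite Fisher information for location if $s>2$, and also if $s=1$ and $\pi_+=\pi_-$. We call these cases \emph{regular}. The information then equals
$$
\mathcal J:=c_0\int_0^\infty\Bigl(\frac{s-1}y-y^{p-1}\Bigr)^2y^{s-1}e^{-y^p/p}dy
=\bigl(1+p(s-2)\bigr)p^{-2/p}\,\frac{\Gamma(\alpha-2/p)}{\Gamma(\alpha)} .
$$
The case $s=2$ is called \emph{borderline}. The remaining cases, all with $s<2$, are called \emph{singular}.

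For the singular cases let $B$ be a standard Brownian motion, and put
$$
\Lambda(u,y):=\mu\bigl(y-B(1/u)\bigr),\qquad (u,y)\in(0,1]\times\R .
$$
For $\lambda\in(0,\infty)$ let $\Psi(\lambda)$ be the total variation distance between the Cox process with random intensity $\lambda\Lambda$ and the Poisson process with intensity $\lambda\E\Lambda$. Set $\Psi(0):=0$ and $\Psi(\infty):=1$. The main result of the paper is the following.

\begin{theo}\label{T2}
Let $(X,Y)$ be given by \eqref{model} with $p>1$ and $0<|\rho|<1$, and assume A1 and A2.\\
a) In the regular case, \eqref{gauss} holds for all $k=o(n)$ with
$$
\sigma_{n,k}^2=\mathcal J^2\int_{\ln(n/k)}^{\ln n}\ve_t^4\,dt .
$$
b) In the borderline case, \eqref{gauss} holds for all $k=o(n)$ with
$$
\sigma_{n,k}^2=\frac{c_0^2}4\int_{\ln(n/k)}^{\ln n}(\ln n-t)^2\ve_t^4\,dt .
$$
c) In the singular case, if $\ve_{\ln n}^s\,k^{1-s/2}\to\lambda\in[0,\infty]$, then $\Delta_{n,k}\to\Psi(\lambda)$. Moreover $0<\Psi(\lambda)<1$ for $0<\lambda<\infty$.\\
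In all three cases, $\Delta_{n,k}\to0$ implies $k=o(n)$.
\end{theo}

\begin{remark}
(a) The three cases are those familiar from the estimation of a location parameter for densities with singularities, where Poisson limits also occur; see Ibragimov and Has'minskii (1981).\\
(b) A1 and A2 are stronger than the assumptions used by Hashorva (2008) for weak convergence with fixed $k$. We do not treat radii with a finite upper endpoint. Nor do we treat $\rho=0$, for which $X$ and $Y$ may be exactly independent.
\end{remark}

Two examples show the range of possible thresholds. In both we use $dx_t/dt\sim1/w(x_t)$, see Lemma \ref{L4}.

\medskip
\noindent{\bf Example 1.} [Kotz Type III radius] Let $f(r)=Kr^N\exp(-cr^\delta)$ for large $r$, with $K,c,\delta>0$. Then $v_t\sim\delta t$, so that $\ve_t^4$ is of order $t^{-4(p-1)/p}$. Evaluating the expressions in Theorem \ref{T2} gives the following necessary and sufficient conditions for $\Delta_{n,k}\to0$.
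\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
regular, $p>4/3$ & $k=o(n)$\\
regular, $1<p\le4/3$ & $\ln k=o\bigl((\ln n)^{4(p-1)/p}\bigr)$\\
borderline, $p>4$ & $\ln(n/k)\big/(\ln n)^{2p/(3p-4)}\to\infty$\\
borderline, $1<p\le4$ & $\ln k=o\bigl((\ln n)^{4(p-1)/(3p)}\bigr)$\\
singular & $k=o\bigl((\ln n)^{2\alpha(p-1)/(2-\alpha p)}\bigr)$\\
\hline
\end{tabular}
\end{center}

\noindent{\bf Example 2.} [Elliptical samples] Here $p=2$, $\alpha=1/2$ and $\pi_+=\pi_-$, so the case is regular with $\mathcal J=1$. Gaussian samples with $\rho\ne0$ fall under the first line of the table. If instead $\ln R$ is Gaussian with variance $\tau^2$, then $v_t\sim\sqrt{2t}/\tau$. For $k=\lfloor n^a\rfloor$ with $0<a<1$ we obtain
$$
\Delta_{n,k}\to2\Phi\Bigl(\frac{\tau\rho^2}{1-\rho^2}\sqrt{\tfrac18\ln\tfrac1{1-a}}\Bigr)-1 ,
$$
and $\Delta_{n,k}\to0$ holds exactly for $k=n^{o(1)}$. For fixed $k$ the two samples have the same limit law.

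\section{Proofs}
We need four lemmas. Call a Markov chain $(\xi_i)_{i\le k}$ \emph{contracting} if each operator $\cP_iu:=\E\{u(\xi_i)\mid\xi_{i+1}\}$ has norm at most $\sqrt{i/(i+1)}$ on centred square integrable functions. For such a chain and centred $u,u'$,
\begin{equation}\label{corr}
|\E\,u(\xi_i)u'(\xi_j)|\le\sqrt{i/j}\,\|u(\xi_i)\|\,\|u'(\xi_j)\|,\qquad i<j .
\end{equation}
A vector of independent contracting chains is contracting, since its operators are tensor products. For a finite sequence $b$ put
$$
|b|_*^2:=\sum_i\frac{b_i^2}i,\qquad(\cA b)_j:=\sum_{i<j}\Bigl(\frac ij\Bigr)^{1/4}\frac{b_i}i .
$$
Both $\sum_{i<j}(i/j)^{1/4}/i$ and $\sum_{j>i}(i/j)^{1/4}/j$ are at most $4$. Hence Schur's test gives
\begin{equation}\label{schur}
|\cA b|_*\le4|b|_*,\qquad \sum_{i<j}\Bigl(\frac ij\Bigr)^{1/4}\frac{|b_ib'_j|}{ij}\le4|b|_*|b'|_* .
\end{equation}
The first lemma is known, see Sz\'ekely and M\'ori (1985) and Papadatos and Xifara (2013). We include the short argument.

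\begin{lem}\label{L1}
The chain $(T_i)$ is contracting.
\end{lem}
\begin{proof}
Let $U_i:=e^{-T_i}$. The ratio $U_i/U_{i+1}$ is $Beta(i,1)$ and independent of $U_{i+1}$. The ratio $(1-U_{i+1})/(1-U_i)$ is $Beta(n-i,1)$ and independent of $U_i$. Hence the self-adjoint operator $\cP_i^*\cP_i$ preserves the polynomials in $U_i$ of degree $d$, and multiplies the leading coefficient by $\frac i{i+d}\cdot\frac{n-i}{n-i+d}$. The orthogonal polynomials therefore form a complete system of eigenfunctions, with eigenvalues at most $i/(i+1)$ for $d\ge1$.
\end{proof}

The next lemma is a perturbation estimate of the kind used for Chernoff bounds for Markov chains, see Lezaud (1998). We need it for inhomogeneous chains and with the exact leading term.

\begin{lem}\label{L2}
Let $(\xi_i)$ be contracting, and let $K_i=K_i(\xi_i)$ be centred with $|K_i|\le\delta/i$, where $\delta\le1/25$. Put $b_i:=i\|K_i\|$. Then, with an absolute constant $C$,
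$$
\Bigl|\ln\E\prod_i(1+K_i)-\sum_{i<j}\E K_iK_j\Bigr|\le C\delta|b|_*^2 .
$$
\end{lem}
\begin{proof}
Put $Z_j:=\prod_{i<j}(1+K_i)$, $u_j:=\E\{Z_j\mid\xi_j\}/\E Z_j-1$ and $a_j:=\E u_jK_j$. Then $u_1=0$ and $\E Z_{j+1}=(1+a_j)\E Z_j$. By the Markov property
$$
u_{j+1}=\cP_j(u_j+K_j+e_j),\qquad e_j:=\frac{u_jK_j-a_j-a_j(u_j+K_j)}{1+a_j}.
$$
The variable $e_j$ is centred. If $\|u_j\|\le1$, then $\|e_j\|\le4\delta\|u_j\|/j$. As $1+4\delta/j\le(1+1/j)^{1/4}$, it follows that
$$
\|u_{j+1}\|\le\Bigl(\frac j{j+1}\Bigr)^{1/4}\Bigl(\|u_j\|+\frac{b_j}j\Bigr).
$$
By induction $\|u_j\|\le(\cA b)_j\le4\delta\le1$ for all $j$. The variables $u_j^0:=\E\{\sum_{i<j}K_i\mid\xi_j\}$ satisfy the same recursion without $e_j$, so that $\|u_j-u_j^0\|\le4\delta(\cA^2b)_j$. Now \eqref{schur} yields
$$
\Bigl|\sum_ja_j-\sum_{i<j}\E K_iK_j\Bigr|\le64\delta|b|_*^2,\qquad
\sum_ja_j^2\le\delta\sum_j|a_j|\le4\delta|b|_*^2 .
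$$
Since the logarithm in question equals $\sum_j\ln(1+a_j)$, the lemma follows.
\end{proof}

\begin{lem}\label{L3}
Let $k=o(n)$, and let $J_i=J_{n,i}$, $i\le k$, be positive numbers. Assume that $J_i\to0$ for each fixed $i$, and that $J_i/J_j\to1$ whenever $i,j\to\infty$ with $i\asymp j$. Assume further that along every subsequence, and for every $l=l_n\le k$ for which $\sum_{i\le l}J_i^2/i$ is bounded, there are functions $\psi_i$ with $\int\psi_i\,dP_{m_i}=0$ such that $\widetilde J_i:=\int\psi_i^2\,dP_{m_i}$ and $\vartheta_i:=\sup\psi_i^2/i$ satisfy
\begin{equation}\label{H1}
\widetilde J_i+\vartheta_i\le CJ_i\quad(i\le l),\qquad\sum_{i\le l}\frac{(\widetilde J_i-J_i)^2+\vartheta_i^2}i\to0,
\end{equation}
\begin{equation}\label{H2}
\sum_{i\le l}\E\min\bigl(1,\|q_{T_i}-q_{m_i}(1+D_i\psi_i/2)\|^2\bigr)\to0 .
\end{equation}
Then \eqref{gauss} holds with $\sigma_{n,k}^2=\sum_{i\le k}J_i^2/i$.
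\end{lem}
\begin{proof}
\emph{Step 1: reductions.} If $\sum_{i\le l}J_i^2/i$ is bounded, then $\max_{i\le l}J_i\to0$. Otherwise $J_j\ge c$ along a subsequence with $j\to\infty$, and the indices $j/M\le i\le j$ contribute at least $c^2\ln M+o(1)$ for every $M$.

By passing to subsequences we may assume that $\sum_{i\le k}J_i^2/i\to\sigma^2\in[0,\infty]$. It suffices to treat $\sigma<\infty$. Indeed, if $\sigma=\infty$, fix $x>0$ and take the largest $l$ with $\sum_{i\le l}J_i^2/i\le x^2$. Then $l\to\infty$ and $J_{l+1}\sim J_l\to0$, so this sum tends to $x^2$. Hence $\Delta_{n,k}\ge\Delta_{n,l}\to2\Phi(x/2)-1$, and $x$ is arbitrary.

Let then $\sigma<\infty$, and put $\gamma_{ij}:=\widetilde J_i\widetilde J_j\Cov(T_i,T_j)^2$. We claim that
\begin{equation}\label{var}
\sum_{i<j\le k}\gamma_{ij}\to\sigma^2 .
\end{equation}
By \eqref{renyi}, \eqref{schur} and \eqref{H1} we may replace $\gamma_{ij}$ by $J_iJ_j/j^2$. By \eqref{schur} the terms with $i<j/M$ contribute $O(M^{-3/4})$, and the terms with bounded $j$ contribute $o(1)$. In the other terms $J_i\sim J_j$, so they contribute $(1-1/M)\sigma^2+o(1)$. Letting $M\to\infty$ proves \eqref{var}.

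\emph{Step 2: a linear model.} Let $\overline D_i$ be $D_i1\{|D_i|\le J_i^{-1/4}i^{-1/2}\}$ minus its mean. By \eqref{renyi} with $r=10$ and by \eqref{H1},
$$
\E(D_i-\overline D_i)^2\le CJ_i^2/i,\qquad|\overline D_i\psi_i|\le CJ_i^{1/4}.
$$
Replace $P_{T_i}$ by the probability measure $(1+\overline D_i\psi_i)P_{m_i}$. Since $\sqrt{1+x}=1+x/2+O(x^2)$, the sum in \eqref{replace} is at most a constant times the sum in \eqref{H2}, plus $C\sum_i(J_i^3+J_i\vartheta_i)/i$. It therefore tends to $0$. In the new model the product of the marginals is $Q:=\bigotimes_iP_{m_i}$, and the joint law has $Q$-density
$$
L(y):=\E\prod_{i\le k}\bigl(1+\overline D_i\psi_i(y_i)\bigr).
$$
Thus $\Delta_{n,k}=\int(1-L)_+\,dQ+o(1)$.

\emph{Step 3: moments.} Fix $N$. Split $\{1,\ldots,k\}$ into $N$ consecutive, possibly empty, blocks, on each of which $\sum J_i^2/i\le\sigma^2/N+o(1)$. Define $L_a$ like $L$, with the product restricted to block $a$, and put $L':=\prod_aL_a$. Then $L'$ is the density obtained when $T=(T_i)$ is replaced by the chain $T'$ whose blocks are independent and distributed as those of $T$. Both chains are contracting.

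Take $r\le4$ independent chains, each a copy of $T$ or of $T'$, and label them by $\nu$. Integrating over $y_i$ first, we see that the $Q$-integral of the product of the $r$ corresponding densities is $\E\prod_i(1+K_i)$, where
$$
K_i:=\sum_{A\subset\{1,\ldots,r\},\,|A|\ge2}\ \prod_{\nu\in A}\overline D_i^{\,\nu}\int\psi_i^{|A|}\,dP_{m_i}.
$$
These variables are centred. As $|\int\psi_i^{d}\,dP_{m_i}|\le\widetilde J_i(i\vartheta_i)^{d/2-1}$ for $d\ge2$, we have
$$
|K_i|\le\frac{CJ_i^{1/2}}i,\qquad\|K_i\|\le\frac{CJ_i}i,\qquad
\Bigl\|K_i-\widetilde J_i\sum_{\nu<\nu'}D_i^\nu D_i^{\nu'}\Bigr\|\le\frac{CJ_i^{3/2}}i .
$$
Lemma \ref{L2}, together with \eqref{corr} and \eqref{schur}, gives
\begin{equation}\label{mom}
\ln\E\prod_i(1+K_i)=\sum_{\nu<\nu'}\sum_{i<j}\widetilde J_i\widetilde J_j\,\E\{D_i^\nu D_j^\nu\}\,\E\{D_i^{\nu'}D_j^{\nu'}\}+o(1).
\end{equation}
The same holds for a single block, on setting $K_i=0$ outside it. The pairs separated by a cut at any index $l$ are negligible, because
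$$
\sum_{i\le l<j}\gamma_{ij}\le C\max_iJ_i^2\cdot l\sum_{j>l}j^{-2}\to0 .
$$
Hence the $Q$-integrals of $L^2$, $LL'$ and $L'^2$ all tend to $e^{\sigma^2}$, and so $L-L'\to0$ in $L^2(Q)$. Let $\sigma_a^2$ be the sum of $\gamma_{ij}$ over $i<j$ in block $a$. Then $\sum_a\sigma_a^2\to\sigma^2$ and $\sigma_a^2\le C/N+o(1)$. By \eqref{mom}, $\int L_a^r\,dQ=\exp(\binom r2\sigma_a^2)+o(1)$ for $r\le4$. Since $e^{6x}-4e^{3x}+6e^x-3=O(x^2)$, we obtain
$$
\sum_a\int(L_a-1)^2dQ=\sigma^2+O(1/N)+o(1),\qquad\sum_a\int(L_a-1)^4dQ=O(1/N)+o(1).
$$

\emph{Step 4: conclusion.} Let $N\to\infty$ so slowly that all the $o(1)$ terms remain negligible. Under $Q$ the variables $L_a-1$ are independent and centred. By Lyapunov's theorem their sum converges in law to $\sigma Z$, with $Z$ standard Gaussian. The fourth moment bound also gives $\sum_a(L_a-1)^2\to\sigma^2$ and $\max_a|L_a-1|\to0$ in probability. Thus $L'$, and with it $L$, converges in law to $\exp(\sigma Z-\sigma^2/2)$. Finally $\E(1-e^{\sigma Z-\sigma^2/2})_+=2\Phi(\sigma/2)-1$.
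\end{proof}

The last lemma is a differentiable form of the Kotz approximation. Replacing $Y$ by $-Y$ changes the sign of $\rho$ and interchanges $\pi_+$ and $\pi_-$, which affects neither $\Delta_{n,k}$ nor $\Psi$. So we take $\rho>0$. By \emph{coordinates at $t$} we mean the variable $y=(Y-\rho x_t)/(\bar\rho x_tv_t^{-1/p})$. This change of variable acts isometrically on root densities.

\begin{lem}\label{L4}
Under the assumptions of Theorem \ref{T2} we have $dx_t/dt\sim1/w(x_t)$ and $dv_t/dt=O(1)$. Fix $h_0,N>0$. For large $t$ and $|h|\le h_0$, in coordinates at $t$,
$$
q_{t+h}(y)=S\bigl(h,y-\ve_t\theta(h)\bigr),\qquad
S(h,y)=\sqrt{\mu(y)}\Bigl(e^{-|y|^p/(2p)}+\frac{\beta(h,|y|^p)}{v_t}\Bigr).
$$
Here $\theta$ and $\beta$ depend on $t$. We have $\theta(0)=0$, and $\theta$ tends to the identity in $C^2[-h_0,h_0]$ as $t\to\infty$. The function $\beta(h,z)$ and its partial derivatives up to order two are bounded by $C(1+z)^{-N}$, uniformly in $t$.
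\end{lem}
\begin{proof}
For large $x$, the joint density of $X$ and $R(1-W_p^p)^{1/p}$ at $(x,\zeta)$ is proportional to
$$
\zeta^{p-1}r^{-p}g(x/r)f(r)=c\,\zeta^{s-1}r^{-s}e^{-G(\ln(r/x))}f(r),\qquad r:=(x^p+\zeta^p)^{1/p}.
$$
Substitute $x=x_t(1+\theta/v_t)$ with $|\theta|\le2h_0$, and $\zeta^p=x_t^pz/v_t$. Then
$$
\ln(r/x_t)=\ell(\theta,z):=p^{-1}\ln\bigl((1+\theta/v_t)^p+z/v_t\bigr).
$$
In coordinates at $t$ the variable $Y$ becomes $\ve_t\theta+y$, where $(\theta,y)$ has density proportional to $\mu(y)e^{-V(\theta,|y|^p)}$, with
$$
V(\theta,z):=s\ell+\int_0^\ell v(x_te^u)\,du+G\bigl(\ell-\ell(\theta,0)\bigr).
$$
The partial derivatives of $\ell$ of order $j=1,2$ are $O(v_t^{-j})$. By A1, $v(x_te^\ell)$ and its derivative in $\ell$ are bounded by $Cv_te^{C|\ell|}\le Cv_t(1+z)^C$. So the second derivatives of $V$ are $O((1+z)^C/v_t)$. At the origin $V=0$ and $\nabla V=(1,1/p)+O(1/v_t)$. Consequently $V-\theta-z/p$ and its derivatives up to order two are $O((1+z)^C/v_t)$.

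Next, for every $N'$ we have $V\ge N'\ln(1+z)-C$ when $t$ is large. Indeed, the first and last terms of $V$ are $O(1+|\ell|)$. If $\ell\le1$, then $z\le Cv_t$ and the integral is at least $cz-C$. If $\ell>1$, the integral is at least $cv_t+(\ell-1)\inf_{r\ge x_t}v(r)$, whereas $\ln(1+z)\le\ln(2v_t)+p\ell$.

It follows that, for every $N$, the difference $e^{-V/2}-e^{-(\theta+z/p)/2}$ and its derivatives up to order two are $O(v_t^{-1}(1+z)^{-N})$. Hence
$$
a(\theta):=\int\mu(y)e^{-V(\theta,|y|^p)}dy=e^{-\theta}+O(1/v_t)\quad\text{in }C^2[-2h_0,2h_0].
$$
Dividing by $\sqrt{a(\theta)}$ gives the asserted expansion, with $\theta$ as the parameter.

The density $H'$ at $x_t+\theta/w(x_t)$ is proportional to $a(\theta)$, so $H''/H'\sim-w$. In particular $H'/w\to0$. As $(1/w)'\to0$, l'H\^opital's rule gives $\overline H\sim H'/w$. Thus $t(x):=-\ln\overline H(x)$ satisfies $t'\sim w$ and $t''=t'(H''/H'+t')=o(w^2)$. Therefore $\theta\mapsto h=t(x_t+\theta/w(x_t))-t$ tends to the identity in $C^2$, and so does its inverse. Finally $dv_t/dt=v'(x_t)/t'(x_t)=O(1)$ by A1.
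\end{proof}

In particular $\ve_t\to0$, $1/v_t=o(\ve_t)$, and $\ve_{t+h}/\ve_t\to1$ locally uniformly in $h$. We also need a translation estimate. Let $|a|<1/2$, and let $u$ be of class $C^1$ away from $0$ with $|u(y)|\le C|y|^a$ and $|u'(y)|\le C|y|^{a-1}$. Then for $\delta\in\R$ and $\kappa>0$
\begin{equation}\label{shift}
\|u(\cdot-\delta)-u\|^2\le C|\delta|^{2a+1},\qquad
\int_{|y|>\kappa}\bigl(u(y-\delta)-u(y)\bigr)^2dy\le C\delta^2\kappa^{2a-1}.
\end{equation}
To see this, bound the two terms separately on $|y|\le2|\delta|$ and use the mean value theorem elsewhere. For $\kappa<2|\delta|$ the second inequality follows from the first.

\bigskip
\noindent\textsc{Proof of Theorem \ref{T1}.} a) We apply Lemma \ref{L3} with $J_i:=\FI(m_i)$. Its conditions on $J_i$ hold, since $m_i\ge\ln(n/k)\to\infty$. Comparing the $i$th term with the integral over $[\ln(n/i),\ln(n/(i-1))]$, we find
\begin{equation}\label{riem}
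\sum_{i\le k}J_i^2/i=(1+o(1))\sigma_{n,k}^2+o(1).
\end{equation}
As $\Phi$ is continuous on $[0,\infty]$, it remains to construct the $\psi_i$.

The remainder $r_{t,h}:=q_{t+h}-q_t-h\dot q_t$ satisfies $\|r_{t,h}\|\le C|h|^{1+\eta}$ for $|h|\le1$. Let $\tau\ge4$ and $h:=4/\tau$. On the set $\{2|\dot q_t|>\tau q_t\}$ we have $q_t<h|\dot q_t|/2$. Since $q_{t\pm h}\ge0$, it follows that $|r_{t,h}|+|r_{t,-h}|\ge h|\dot q_t|/2$ there. Hence
\begin{equation}\label{score}
\int_{\{2|\dot q_t|>\tau q_t\}}\dot q_t^2\le C\tau^{-2\eta}.
\end{equation}
This also holds for $0<\tau<4$, because $\FI$ is bounded. In particular $\dot q_t=0$ almost everywhere on $\{q_t=0\}$.

Take $t=m_i$ and $\tau=J_i\sqrt i$, and let $e_i$ be the integral in \eqref{score}. Then
$$
e_i\le C\min\bigl(J_i,(J_i^2i)^{-\eta}\bigr)\le CJ_i^{3/4}(J_i^2i)^{-\eta/4}\le CJ_i^{1/4}i^{-\eta/4},
$$
so that $\sum_{i\le k}e_i/i\to0$. Let $\psi_i$ be $(2\dot q_t/q_t)1\{2|\dot q_t|\le\tau q_t\}$ minus its $P_t$-mean, with $0/0:=0$. As $\int q_t\dot q_t=0$, this mean is at most $2\sqrt{e_i}$ in modulus. Therefore
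$$
0\le J_i-\widetilde J_i\le8e_i,\qquad\vartheta_i\le4J_i^2,\qquad\|\dot q_t-\psi_iq_t/2\|^2\le4e_i ,
$$
and \eqref{H1} follows. The sum in \eqref{H2} is at most
$$
C\sum_ie_i/i+2\sum_i\E\min\bigl(1,\|r_{m_i,D_i}\|^2\bigr).
$$
The $i$th term of the last sum is at most $C\E|D_i|^{2+2\eta}\le Ci^{-1-\eta}$. For fixed $i$ it tends to $0$, since $D_i$ is tight and $\FI(t)\to0$. Dominated convergence gives \eqref{H2}.

b) Fix a large $t_*>1+\ln(1/c)$, and put $A:=\{\dot q_{t_*}>0\}$ and $a(t):=P_t(A)$. The function $a$ is of class $C^1$ near $t_*$. Further $a'(t_*)=2\int_Aq_{t_*}\dot q_{t_*}>0$, because $q_{t_*}\dot q_{t_*}$ has integral zero and does not vanish almost everywhere. Choose $t^*>t_*$ such that $a'>0$ on $[t_*,t^*]$, and let $\mathcal N:=\{i:m_i\in[t_*,t^*]\}$. This set has cardinality of order $n$, and its elements are of order $n$ and at most $k/2$. By \eqref{renyi}, uniformly over distinct $i,j\in\mathcal N$,
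$$
\Cov\bigl(1_A(Y_i^*),1_A(Y_j^*)\bigr)=\Cov\bigl(a(T_i),a(T_j)\bigr)=a'(m_i)a'(m_j)\Cov(T_i,T_j)+o(1/n)\ge c'/n .
$$
So the second moments of $\Sigma:=n^{-1/2}\sum_{i\in\mathcal N}(1_A(Y_i^*)-\E a(T_i))$ under the joint law and under the product law differ by at least a positive constant.

The fourth moment of $\Sigma$ is bounded under both laws. For the product law this is clear. For the joint law, condition on $(T_i)$ and use $|a(T_i)-a(m_i)|\le C|D_i|$ with Minkowski's inequality. By the Cauchy--Schwarz inequality the second moments thus differ by at most $C\Delta_{n,k}^{1/2}$, and the claim follows. \hfill$\Box$

\bigskip
\noindent\textsc{Proof of Theorem \ref{T2}.} a) We verify the assumptions of Theorem \ref{T1}. In the regular case $S(h,\cdot)$ is absolutely continuous. By Lemma \ref{L4}, both $\partial_yS$ and $\partial_hS$ satisfy the conditions for \eqref{shift} with some $a\in(-1/2,0)$; if $s>2$ we choose $a<(s-3)/2$. Both are also bounded and Lipschitz as maps from $h\in[-1,1]$ to $L^2$. All these bounds are uniform in $t$. Hence, in coordinates at $t$,
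$$
\dot q_{t+h}=\bigl(\partial_hS-\ve_t\theta'(h)\partial_yS\bigr)\bigl(h,\cdot-\ve_t\theta(h)\bigr),
$$
and this is uniformly H\"older continuous in $h$ with exponent $a+1/2$. Since $\|\partial_hS\|=O(1/v_t)=o(\ve_t)$ and $4\|\partial_yS\|^2\to\mathcal J$, we get $\FI(t)\sim\mathcal J\ve_t^2$. Theorem \ref{T1} now gives a), and also the necessity of $k=o(n)$ in this case.

\smallskip
In the rest of the proof we write $\ve_i$ for $\ve_{m_i}$. We use coordinates at $m_i$ for the $i$th concomitant, and denote the corresponding functions of Lemma \ref{L4} by $S_i$ and $\theta_i$. Estimates are made on $\{|D_i|\le h_0\}$, with constants depending on $h_0$. The complementary events are removed by \eqref{far}, letting $h_0\to\infty$ last. On $\{|D_i|\le h_0\}$ we have $\delta_i:=\ve_i\theta_i(D_i)\asymp\ve_iD_i$ and
\begin{equation}\label{loc}
\|q_{T_i}-q_{m_i}(\cdot-\delta_i)\|\le C|D_i|/v_{m_i}.
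\end{equation}

b) We apply Lemma \ref{L3} with $J_i:=\frac12c_0\ve_i^2\ln(ei)$. These numbers satisfy its conditions and \eqref{riem}. Suppose that $\sum_{i\le l}J_i^2/i$ is bounded. H\"older's inequality gives
$$
\sum_{i\le l}\frac{\ve_i^{3/2}}i\le\Bigl(\sum_{i\le l}\frac{\ve_i^4\ln^2(ei)}i\Bigr)^{3/8}\Bigl(\sum_{i\ge1}\frac1{i\ln^{6/5}(ei)}\Bigr)^{5/8}\le C .
$$
Since $\max_{i\le k}\ve_i\to0$, it follows that
\begin{equation}\label{small}
\sum_{i\le l}\ve_i^2\ln(1/\ve_i)/i\to0 .
\end{equation}
Put
$$
\chi_i(y):=\frac1y1\{i^{-1/2}<|y|<1\},\qquad\psi_i:=-\ve_i\theta_i'(0)\Bigl(\chi_i-\int\chi_i\,dP_{m_i}\Bigr).
$$
Write $q:=q_{m_i}$. By Lemma \ref{L4}, $q^2(y)=c_0\pi_\pm|y|(1+o(1)+O(|y|^p))$ for $|y|<1$. Hence $\int\chi_i\,dP_{m_i}=O(1)$ and, uniformly in $i$,
$$
\widetilde J_i=(1+o(1))J_i+O(\ve_i^2),\qquad\vartheta_i\le C\ve_i^2 .
$$
Together with \eqref{small} this proves \eqref{H1}.

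For $|\delta|\le1/2$ we claim that
\begin{equation}\label{log}
\|q(\cdot-\delta)-q+\delta\chi_iq/2\|^2\le C\delta^2\bigl(1+\bigl|\ln(|\delta|\sqrt i)\bigr|\bigr).
\end{equation}
We have $q^2(y)\le C|y|$ and $|q''(y)|\le C|y|^{-3/2}$, and the function $q'(y)-q(y)1\{|y|<1\}/(2y)$ is bounded in $L^2$. Suppose first that $\chi_i$ is cut off at $2|\delta|$ instead of $i^{-1/2}$. Then the region $|y|\le2|\delta|$ contributes $O(\delta^2)$, and by Taylor's formula so does its complement. Moving the cut-off to $i^{-1/2}$ costs at most $C\delta^2|\ln(2|\delta|\sqrt i)|$. This proves \eqref{log}.

Now combine \eqref{loc} and \eqref{log} with $\theta_i(D_i)=\theta_i'(0)D_i+O(D_i^2)$ and $\|\chi_iq\|^2\le C\ln(ei)$. On $\{|D_i|\le h_0\}$ the squared norm in \eqref{H2} is at most
$$
C\ve_i^2\Bigl(D_i^2\ln(1/\ve_i)+D_i^2\bigl|\ln(\sqrt i|D_i|)\bigr|+D_i^4\ln(ei)\Bigr).
$$
By \eqref{renyi} the expectation of this bound is at most $C\ve_i^2\ln(1/\ve_i)/i$. So \eqref{H2} follows from \eqref{small}, and b) is proved.

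If $k\ge cn$ along a subsequence, choose $l$ with $n/l\to\infty$ so slowly that $\sigma_{n,l}\to\infty$. Then $\Delta_{n,k}\ge\Delta_{n,l}\to1$ along that subsequence.

\smallskip
c) \emph{Step 1: properties of $\Psi$.} For each $u$ the function $\E\Lambda(u,\cdot)$ is continuous and positive. In contrast, $\Lambda(u,\cdot)$ has a pole, a jump or a zero at $B(1/u)$. So almost surely $\Lambda$ and $\E\Lambda$ give different mass to some compact rectangle with rational vertices. In particular the mass of some fixed rectangle is non-degenerate. The number of Cox points in it is then not Poisson distributed, and hence $\Psi(\lambda)>0$.

Moreover, with probability as close to $1$ as we wish, the two masses differ by at least a fixed amount on one of finitely many fixed rectangles. As $\lambda\to\infty$, the counts divided by $\lambda$ converge in probability to the respective masses. Hence $\Psi(\lambda)\to1$.

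Two Poisson processes with intensities $\Lambda_1,\Lambda_2$ have Hellinger affinity $\exp(-\frac12\|\sqrt{\Lambda_1}-\sqrt{\Lambda_2}\|^2)$, see Reiss (1993). Also, $1-\tv$ is at least half the squared affinity. By convexity and \eqref{shift}, applied to $\sqrt\mu$ with $a=(s-1)/2$,
$$
\E\|\sqrt\Lambda-\sqrt{\E\Lambda}\|^2\le C\int_0^1u^{-s/2}du<\infty .
$$
Conditioning on $B$ and using Jensen's inequality, we get $\Psi(\lambda)\le1-\frac12e^{-C\lambda}<1$.

\emph{Step 2: localisation.} Let $\lambda_n:=\ve_{\ln n}^sk^{1-s/2}\to\lambda<\infty$. Then $k$ is bounded by a power of $v_{\ln n}$. As $v_t$ is Lipschitz, we have $k=O((\ln n)^C)$ and $v_{m_i}\sim v_{\ln n}$ uniformly in $i\le k$. Fix $M\ge1$ and define the windows
$$
O_i:=\emptyset\quad(i\le k/M),\qquad O_i:=\{y:|y|\le M\ve_i/\sqrt k\}\quad(k/M<i\le k).
$$
Keep $P_{T_i}$ on $O_i$, and replace it on $O_i^c$ by the multiple of $P_{m_i}$ with the same mass. By the triangle inequality the Hellinger distance $d_i$ is at most $2\|(q_{T_i}-q_{m_i})1_{O_i^c}\|$. By \eqref{loc}, and \eqref{shift} with $a=(s-1)/2$,
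\begin{align*}
\sum_{i\le k}\E\{d_i^2;|D_i|\le h_0\}
&\le\frac{C\ln(ek)}{v_{\ln n}^2}+C\sum_{i\le k/M}\frac{\ve_i^s}{i^{s/2}}+C\sum_{k/M<i\le k}\frac{\ve_i^2}i\Bigl(\frac{M\ve_i}{\sqrt k}\Bigr)^{s-2}\\
&\le o(1)+C\lambda_n\bigl(M^{s/2-1}+M^{s-2}\ln(eM)\bigr).
\end{align*}
Let $\Delta^M_{n,k}$ be the distance from independence in the modified model. For $\lambda=0$ take $M=1$. Then $\Delta^1_{n,k}=0$, and \eqref{replace} gives $\Delta_{n,k}\to0$. For $0<\lambda<\infty$ we have $k\to\infty$, and \eqref{replace} gives
\begin{equation}\label{window}
\lim_{M\to\infty}\limsup_{n\to\infty}|\Delta_{n,k}-\Delta_{n,k}^M|=0 .
\end{equation}

\emph{Step 3: the limit in a window.} For each $i$ whose concomitant has coordinate $y_i\in O_i$, place a point at $((i-U_i)/k,\sqrt k\,y_i/\ve_i)$, where the $U_i$ are auxiliary independent uniform variables on $(0,1)$. In the modified model, given this point process, the other concomitants are independent with laws $P_{m_i}(\cdot\mid O_i^c)$. This is true under both the joint law and the product law. So $\Delta^M_{n,k}$ is the distance between the two laws of the point process.

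Given $(T_i)$, the intensity of the process at $(u,y)$, where $i=\lceil uk\rceil>k/M$, $|y|\le M$ and $|D_i|\le1$, is
$$
\Lambda_n(u,y)=\ve_i\sqrt k\;S_i^2\Bigl(D_i,\frac{\ve_i}{\sqrt k}\bigl(y-\sqrt k\,\theta_i(D_i)\bigr)\Bigr).
$$
By R\'enyi's representation and the invariance principle, $\sqrt kD_{\lceil uk\rceil}$ converges in law to $B(1/u)$, uniformly for $u\in[1/(2M),1]$. By Skorokhod's theorem we may assume almost sure convergence. Lemma \ref{L4} and the continuity of translations in $L^1_{loc}$ then give, almost surely,
$$
\Lambda_n\to\lambda\Lambda1_{\mathcal W_M}\quad\text{in }L^1,\qquad\mathcal W_M:=(1/M,1]\times[-M,M].
$$
Put $p_i:=P_{T_i}(O_i)$. We have $kp_i\le C_M(1+kD_i^2)$; this follows from Lemma \ref{L4} if $|D_i|\le1$, and is trivial otherwise. By \eqref{renyi} these bounds have bounded second moments for $i>k/M$. Hence the $L^1$ convergence also holds in expectation, and $\sum_i\E p_i^2\to0$.

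We now use two standard facts, see Reiss (1993). A superposition of independent processes with at most one point each, present with probabilities $p_i$, is within total variation distance $\sum_ip_i^2$ of the Poisson process with the same intensity. The distance between two Poisson processes is at most the $L^1$ distance between their intensities. Applied given $(T_i)$, they show that under the joint law our process converges in total variation to the Cox process restricted to $\mathcal W_M$. Under the product law the points are independent and the intensity is $\E\Lambda_n$, so the process converges in total variation to the Poisson process restricted to $\mathcal W_M$. Thus $\Delta^M_{n,k}$ converges to the distance between these restrictions. This distance increases to $\Psi(\lambda)$ as $M\to\infty$, and \eqref{window} yields $\Delta_{n,k}\to\Psi(\lambda)$.

The case $\lambda=\infty$ follows from the monotonicity in $k$ and Step 1. Since $v_{\ln n}=O(\ln n)$, it includes $k\ge cn$. This completes the proof. \hfill$\Box$

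\end{document}
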